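# A DERIVATIVE-FREE METHOD WITH DIMENSION-FREE COMPLEXITY FOR MONOTONE COMPLEMENTARITY PROBLEMS ON A BOX

Claude

*Autonomous unpublished manuscript*

### Abstract

We study monotone complementarity problems on a box, which cover the monotone nonlinear complementarity problem (NCP) when a bound on some solution is known. Continuity of the function $F$ is measured from the maximum norm of the box to the dual norm. For every modulus of continuity, a derivative-free method with $O(n)$ storage reaches any prescribed residual after a number of evaluations independent of the dimension $n$. If $F$ is monotone and Hölder continuous with exponent $\alpha<1$ on a fixed enlargement of the box, then $k$ evaluations give a dual gap of order $(\ln k)^{-\alpha}$. In high dimension this order is optimal, even among randomized methods that use Jacobians. For Lipschitz functions, the optimal dimension-free rate lies between $(\ln k)^{-2}$ and $(\ln k)^{-1}$.

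**Keywords:** Complementarity problem, monotone function, derivative-free method, dimension-free complexity, lower bound.

### 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Derivative-free methods solve (1) from values of $F$ alone. In 1992, Fukushima [5] obtained such a method from the regularized gap function. Geiger and Kanzow [6] used the Fischer–Burmeister function. Qi and Zhang [16] treated a family containing its square, and proved that cluster points solve (1) when $F$ is monotone and continuously differentiable. Yamada, Yamashita and Fukushima [17] obtained linear convergence under strong monotonicity.

The purpose of these methods is to avoid the cost of the Jacobian. But $n+1$ values of $F$ already give a finite-difference Jacobian. We therefore ask whether a monotone problem can be solved with a number of values that does not depend on $n$ at all.

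The question needs a normalization. Problem (1) is unchanged when the variables are measured in other units, so we scale the box containing the solution to $X=[-1,1]^n$ and assume

$$\|F(x)-F(y)\|_1\le\omega(\|x-y\|_\infty). \tag{2}$$

These are the norm of the box and its dual, and no choice of units enters.

Let $\omega(t)=Ht^\alpha$. If $F$ is the gradient of a convex function, the Frank–Wolfe method has objective error $O(Hk^{-\alpha})$ in every dimension, which is nearly optimal [7]. For general monotone $F$, Nemirovski's prox-method [13] gives $O(H(n/k)^{(1+\alpha)/2})$, which says nothing for $k<n$. The adaptive prox-method in [4] assumes, in the smooth case, a Lipschitz condition in one fixed diagonal Euclidean norm. The recent optimal bounds in [18] are also Euclidean. Frank–Wolfe iterations converge for smooth monotone problems [11], and rates for fixed problems on polytopes are given in [9]. For bounded discontinuous subgradients, the order of $n$ evaluations is necessary [14]. We know of no earlier dimension-free bound under (2) and monotonicity alone.

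We prove the following for monotone $F$.

* For every modulus with $\omega(0+)=0$ on $X$, the complementarity residual can be reduced below $\epsilon$ with a number of evaluations depending only on $\omega$ and $\epsilon$. For $\omega(t)=Ht$ this number is $\exp(O(H/\epsilon))$.
* If monotonicity and (2) hold on $6X$, an iteration without parameters has dual gap $O(\omega(1/\ln k))$ after $k$ evaluations.
* For $\omega(t)=Ht^\alpha$ with $\alpha<1$, and $n$ at least of order $k^3\ln k$, no method using local information improves this rate. For $\alpha=1$ we obtain a lower bound of order $H/(\ln k)^2$.

Thus uniform continuity removes the dimension from the complexity. The cost is exponential in a power of $1/\epsilon$, whereas for convex minimization it is polynomial.

Section 2 introduces the merit functions. Section 3 proves the inequality on which the upper bounds rest. The methods are analyzed in Section 4, and the lower bound is proved in Section 5.

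### 2. Merit Functions and Definitions

Absolute values, maxima, products, quotients and roots of vectors are taken componentwise, with $0/0=0$. We write $a^\pm=\max(\pm a,0)$, and $\mathbf 1$ is the vector of ones. The letters $c,C$ denote positive absolute constants.

For a box $X$, the complementarity problem on $X$ asks for $x\in X$ with $F(x)^T(y-x)\ge0$ for all $y\in X$. We use the gap function and the dual gap function

$$\Psi(x)=\max_{y\in X}F(x)^T(x-y),\qquad \Theta(x)=\max_{y\in X}F(y)^T(x-y).$$

Recall that $F$ is monotone if $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. For continuous monotone $F$ we have $0\le\Theta\le\Psi$ on $X$, and both functions vanish exactly at the solutions.

**Proposition 2.1** *Let $F$ be monotone and $u>0$, and let (1) have a solution $x^*\le\frac34u$. Put $X=[0,u]$. Then for $x\in X$,*

$$\Psi(x)\le x^T|F(x)|+u^TF(x)^-\le9\Psi(x).$$

*Proof.* We have $\Psi(x)=x^TF(x)^++(u-x)^TF(x)^-$, which gives the first inequality. From $F(x)^T(x-x^*)\ge F(x^*)^T(x-x^*)\ge0$ we get $(x-x^*)^TF(x)^-\le x^TF(x)^+$. Adding $(u-x)^TF(x)^-$ yields $\frac14u^TF(x)^-\le\Psi(x)$. The middle expression is at most $x^TF(x)^++2u^TF(x)^-$, and the second inequality follows. $\square$

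So $\Psi$ measures the violation of (1). Substitute $x=\frac12u(\mathbf 1+\xi)$ and replace $F$ by $\frac12uF$. This preserves monotonicity, $\Psi$ and $\Theta$, and turns the box into $[-1,1]^n$. **From now on $X=[-1,1]^n$.**

**Definition 2.1** *The modulus of $F$ on a box $D$ is*

$$\omega_D(t)=\sup\{\|F(x)-F(y)\|_1:\ x,y\in D,\ \|x-y\|_\infty\le t\}.$$

Subdividing segments shows that $\omega_D(jt)\le j\,\omega_D(t)$ for positive integers $j$.

### 3. An Inequality for Monotone Functions

The difficulty on a box is that successive values of $F$ may be concentrated on ever new coordinates. In that case the quantity $\|\sigma\|_1$ below grows linearly with the number of values. The next theorem limits this behavior.

The theorem was suggested by Hájek's result [8] that uniformly continuous derivatives on the ball of $c_0$ have relatively compact range. The comparison of two interlaced sequences in the proof is in the spirit of Kalton [12]. No result of either paper is used.

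**Theorem 3.2** *Let $F$ be continuous and monotone on $6X$, and let $m\ge1$ and $N\ge2^{5m}$ be integers. For $z^1,\dots,z^N\in X$, put*

$$\bar z=\frac1N\sum_tz^t,\qquad g^t=F(z^t)-F(0),\qquad \sigma=\Big(\sum_t(g^t)^2\Big)^{1/2}.$$

*Then*

$$\frac5N\|\sigma\|_1\le\frac1N\sum_tF(z^t)^T(z^t-\bar z)+200\,\omega_{6X}(1/m). \tag{3}$$

*Proof.* Subtracting a constant from $F$ changes nothing, so assume $F(0)=0$. Write $\omega=\omega_{6X}$ and

$$B=\omega(6),\qquad \eta=\omega(5/m),\qquad \varepsilon=2^{-m/2}.$$

Then $\|F\|_1\le B$ on $6X$. The vectors $v^t=g^t/\sigma$ satisfy

$$\sum_t(v^t)^2\le\mathbf 1,\qquad \sum_t(g^t)^Tv^t=\|\sigma\|_1.$$

*Step 1: two random points.* Divide $\{1,\dots,M\}$ into consecutive blocks $S_1,\dots,S_{2m}$ with $|S_l|=2^{m+l}$. Thus $M\le2^{4m}$. Let $t_1,\dots,t_M$ be independent uniform samples from $\{1,\dots,N\}$. For each coordinate $i$,

$$\mathbb E\max_s|v_i^{t_s}|\le\Big(\mathbb E\sum_s(v_i^{t_s})^2\Big)^{1/2}\le(M/N)^{1/2}\le\varepsilon. \tag{4}$$

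Let $p^l$ and $q^l$ be the maxima of $(v^{t_s})^+$ and of $(v^{t_s})^-$ over $s\in S_1\cup\dots\cup S_l$. Define

$$y=\bar z+\frac5m\sum_{l\text{ odd}}(p^l-q^l),\qquad y'=\bar z+\frac5m\sum_{l\text{ even}}(p^l-q^l).$$

The sequences $p^l,q^l$ are nondecreasing and lie in $[0,1]^n$. Hence $y,y'\in6X$ and $\|y-y'\|_\infty\le5/m$, so that

$$\|F(y)-F(y')\|_1\le\eta. \tag{5}$$

We shall use two symmetry properties.

* **(P1)** For $l<2m$, permuting the samples in $S_l\cup S_{l+1}$ leaves $y$ unchanged if $l$ is even, and leaves $y'$ unchanged if $l$ is odd.
* **(P2)** The point $y$ is symmetric in the samples in $S_1$ and independent of those in $S_{2m}$.

*Step 2: monotonicity.* Let $\mu^l$ be the mean of $z^{t_s}$ over $s\in S_l$. Apply monotonicity to $y$ and $z^{t_s}$, and average over $s\in S_1$. By (P2),

$$\mathbb E\,F(y)^T(y-\mu^1)\ge\mathbb E\,(g^{t_1})^T(y-z^{t_1}).$$

For every $l$ we have $|p^l-q^l-v^{t_1}|\le\max_{s\ge2}|v^{t_s}|$, and this maximum is independent of $t_1$. So (4) gives

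$$\mathbb E\,F(y)^T(y-\mu^1)\ge\frac5N\|\sigma\|_1-\frac1N\sum_t(g^t)^T(z^t-\bar z)-5B\varepsilon. \tag{6}$$

We bound the left side by writing $y-\mu^1=(\bar z-\mu^1)+(y-\bar z)$.

*Step 3: the term $\bar z-\mu^1$.* Let $\zeta=\min(|F(y)|,|F(y')|)$. Fix $l<2m$, and permute the samples in $S_l\cup S_{l+1}$ uniformly at random. This does not change their joint distribution.

If $\mu$ is the mean over both blocks, then $\mu^l-\mu^{l+1}=\frac32(\mu^l-\mu)$. The mean of $|S_l|$ numbers drawn without replacement from a population in $[-1,1]$ has variance at most $1/|S_l|$. By (P1), one of $|F(y)|,|F(y')|$ is fixed under the permutation, and it dominates $\zeta$. Therefore

$$\mathbb E\,\zeta^T|\mu^l-\mu^{l+1}|\le\tfrac32B|S_l|^{-1/2}.$$

By (P2), also $\mathbb E\,\zeta^T|\mu^{2m}-\bar z|\le B|S_{2m}|^{-1/2}$. Summing gives $\mathbb E\,\zeta^T|\mu^1-\bar z|\le4B\varepsilon$. Since $\||F(y)|-\zeta\|_1\le\eta$ by (5),

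$$\mathbb E\,F(y)^T(\bar z-\mu^1)\le2\eta+4B\varepsilon. \tag{7}$$

*Step 4: the term $y-\bar z$.* Put $w=\max_s|v^{t_s}|\le\mathbf 1$, so that $|y-\bar z|\le5w$. Share each $w_i$ equally among the positions $s$ that attain the maximum. This writes $w=\sum_s\pi^s$ with $\pi^s\ge0$, and permuting the samples permutes the $\pi^s$. Define

$$a_l=\mathbb E\sum_{s\in S_l}|F(y)|^T\pi^s,\qquad a_l'=\mathbb E\sum_{s\in S_l}|F(y')|^T\pi^s.$$

By (5), $\sum_l|a_l-a_l'|\le\eta$. For $l<2m$, property (P1) and $|S_{l+1}|=2|S_l|$ give $a_l=\frac12a_{l+1}$ if $l$ is even, and $a_l'=\frac12a_{l+1}'$ if $l$ is odd. Hence

$$\sum_{l<2m}a_l\le\frac12\sum_{l\le2m}a_l+\eta.$$

Moreover $\sum_{s\in S_{2m}}\pi^s\le\max_{s\in S_{2m}}|v^{t_s}|$, so $a_{2m}\le B\varepsilon$ by (P2) and (4). It follows that

$$\mathbb E\,F(y)^T(y-\bar z)\le5\sum_{l\le2m}a_l\le10\eta+10B\varepsilon. \tag{8}$$

The errors in (6)–(8) add up to $12\eta+19B\varepsilon$. Finally $\eta\le5\omega(1/m)$, $B\le6m\,\omega(1/m)$ and $m2^{-m/2}<1.1$. This proves (3). $\square$

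### 4. A Descent Method

We first give an iteration that reduces $\Theta$. It is a form of diagonal AdaGrad [3] in the scale-free style of [15], and Lemma 4.3 is the usual regret estimate for such methods. The new point is that, by Theorem 3.2, the right side of this estimate is small in every dimension.

**Algorithm A**

**S.1** Set $b=F(0)$, $A^0=\sigma^0=0$ and $t=1$.

**S.2** Put $a=A^{t-1}+b$ and $z^t=-a\big/\sqrt{a^2+(\sigma^{t-1})^2}$.

**S.3** Set $A^t=A^{t-1}+F(z^t)$ and $\sigma^t=\sqrt{(\sigma^{t-1})^2+(F(z^t)-b)^2}$.

**S.4** If $t=N$, return $\bar z=\frac1N\sum_sz^s$. Otherwise increase $t$ by one and go to **S.2**.

The algorithm makes $N+1$ evaluations, all in $X$, and stores a fixed number of vectors.

**Lemma 4.3** *For every $y\in X$, we have $\sum_{t=1}^NF(z^t)^T(z^t-y)\le4\|\sigma^N\|_1$.*

*Proof.* Fix a coordinate and omit its index. Put

$$P_t=\sqrt{(A^t)^2+(\sigma^t)^2},\qquad R=\sqrt{a^2+(\sigma^{t-1})^2},\qquad g=F(z^t)-b.$$

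The number $-z^t$ is a subgradient of $R$ with respect to $a$. Hence $P_{t-1}\ge R+z^tb$, and

$$z^tF(z^t)+P_t-P_{t-1}\le E:=\sqrt{R^2+2ag+2g^2}-R+z^tg.$$

Suppose $0<|g|\le2\sigma^{t-1}$. Concavity of the square root gives

$$E\le g^2/R\le g^2/\sigma^{t-1}\le4(\sigma^t-\sigma^{t-1}).$$

In the remaining cases, the triangle inequality gives $E\le(1+\sqrt2)|g|$, while $\sigma^t-\sigma^{t-1}\ge\frac{\sqrt5-1}2|g|$. So again $E\le4(\sigma^t-\sigma^{t-1})$.

Sum over $t$, use $P_N\ge|A^N|\ge-A^Ny$, and then sum over the coordinates. $\square$

**Theorem 4.4** *Let $F$ be continuous and monotone on $6X$, and let $N\ge2^{5m}$ with $m\ge1$ an integer. In every dimension, Algorithm A satisfies*

$$\Theta(\bar z)\le\max_{y\in X}\frac1N\sum_tF(z^t)^T(z^t-y)\le800\,\omega_{6X}(1/m). \tag{9}$$

*Proof.* The first inequality follows from monotonicity. By Lemma 4.3 with $y=\bar z$, the first term on the right of (3) is at most $4\|\sigma^N\|_1/N$. Therefore $\|\sigma^N\|_1/N\le200\,\omega_{6X}(1/m)$. A second application of Lemma 4.3 gives (9). $\square$

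We now reduce the computable merit function $\Psi$, with assumptions on $X$ only. Algorithm A supplies the search direction. The outer step is an inexact implicit step of the best-response dynamics, along which $\Psi$ is known to decrease [10]. Subproblems on contracted copies of the feasible set are used for minimization in [2].

**Algorithm B**

**S.1** Choose $\epsilon>0$, $0<\tau\le1$ and an integer $m\ge1$. Set $x^0=-\operatorname{sign}F(0)$ and $k=0$.

**S.2** If $\Psi(x^k)\le\epsilon$, stop.

**S.3** Run Algorithm A with $N=2^{5m}$ on

$$F^{(k)}(z)=F\Big(\frac{(1-\tau)x^k+\tau z}{1+5\tau}\Big).$$

Let $\bar z^k$ be its output, and put $d^k=\bar z^k-x^k$.

**S.4** Set $x^{k+1}=x^k+\tau d^k$, increase $k$ by one and go to **S.2**.

**Theorem 4.5** *Let $F$ be continuous and monotone on $X$, and let $\omega=\omega_X$. Every iterate of Algorithm B with $k\ge1$ satisfies*

$$\Psi(x^k)\le2(1-\tau)^k\omega(1)+14\,\omega(\tau)+\frac{1600}{\tau}\,\omega(\tau/m). \tag{10}$$

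*Proof.* All $x^k$ lie in $X$. For $z\in6X$, the argument of $F$ in **S.3** also lies in $X$. So Theorem 4.4 applies to $F^{(k)}$, and the right side of (9) is at most $\eta=800\,\omega(\tau/m)$.

For the points $z^t$ generated in iteration $k$, put

$$f^k=\frac1N\sum_tF^{(k)}(z^t),\qquad c_k=\frac1N\sum_tF^{(k)}(z^t)^T(z^t-\bar z^k),\qquad e_k=\max_{y\in X}(f^k)^T(\bar z^k-y).$$

Clearly $e_k\ge0$. Averaging the monotonicity inequality over all pairs $z^s,z^t$ gives $c_k\ge0$. By (9), $c_k+e_k\le\eta$.

Define $V_0=2\omega(1)$ and

$$V_{k+1}=\max_{y\in X}(f^k)^T(x^{k+1}-y)=-(1-\tau)(f^k)^Td^k+e_k.$$

The points $(1-\tau)x^k+\tau z^t$ have mean $x^{k+1}$. For $k\ge1$, average the monotonicity inequality over all pairs with one point from iteration $k$ and one from iteration $k-1$. This gives

$$\tau(c_k+c_{k-1})+(f^k-f^{k-1})^T(x^{k+1}-x^k)\ge0,$$

and hence

$$-(f^k)^Td^k\le(f^{k-1})^T(x^k-\bar z^k)+c_k+c_{k-1}\le V_k+c_k+c_{k-1}.$$

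For $k=0$ we have $F(0)^Td^0\ge0$, so $-(f^0)^Td^0\le2\omega(1)=V_0$. Thus for all $k\ge0$,

$$V_{k+1}\le(1-\tau)V_k+2\eta.$$

It follows that $V_k\le(1-\tau)^kV_0+2\eta/\tau$.

Finally, $f^{k-1}$ is a mean of values of $F$ at points within distance $7\tau$ of $x^k$. Hence $\Psi(x^k)\le V_k+2\omega(7\tau)$, which proves (10). $\square$

**Corollary 4.6** *Let $F$ be monotone on $X$.*

*(a) Suppose $\omega_X\le\bar\omega$, where $\bar\omega$ is finite and $\bar\omega(0+)=0$. With suitable $\tau$ and $m$, Algorithm B stops after a number of evaluations bounded in terms of $\bar\omega$ and $\epsilon$ alone.*

*(b) Suppose $\omega_X(t)\le Ht^\alpha$ with $0<\alpha\le1$. Let $m\ge2$ satisfy $1616Hm^{-\alpha^2}\le\epsilon$, and take $\tau=m^{-\alpha}$. Then Algorithm B stops within $2^{7m}$ evaluations.*

*Proof.* For (a), choose first $\tau$, and then $m$ and $k$, so that each term of (10) with $\bar\omega$ in place of $\omega$ is at most $\epsilon/3$. For (b), use (10) with $k=\lceil m\ln m\rceil$. The number of evaluations is at most $2+k(2^{5m}+2)\le2^{7m}$. $\square$

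### 5. A Lower Bound

A *local method with $k$ queries* chooses points $x^1,\dots,x^k\in6X$ in turn, possibly at random, and returns $x^{k+1}\in X$. At each query it learns the germ of $F$, and thus its value and every derivative that exists there. Its storage and computation are unrestricted.

We follow the standard plan of hiding a chain of variables so that each query uncovers one link; see [14, 1, 18]. The work lies in constructing a monotone chain of length $N$ whose modulus grows only logarithmically with $N$.

Fix $N\ge3$, and put $\ell=2\ln N>2$ and $\delta=1/(24N)$. Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,-\ell]$ and satisfies

$$\psi''(r)=\kappa\,(e^{-|r|}-e^{-\ell})^+,\qquad \int\psi''=1.$$

Here $\kappa\le1$. Since $\psi''$ is even, $\psi(r)=r$ for $r\ge\ell$, and

$$0\le\psi(r)-r\psi'(r)=-\int_{-\infty}^r\xi\psi''(\xi)\,d\xi\le\ell\psi'(r). \tag{11}$$

For real $x,s$, define

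$$\rho(s)=\sqrt{s^2+\delta^2},\qquad T=\frac{\rho(s)}{2\ell},\qquad r=\frac{s-x}T,\qquad \phi=T\psi(r),\qquad f(x,s)=\phi^2.$$

Put $h=\psi'(r)^2+\psi(r)\psi''(r)$. Subscripts on $\phi$ and $f$ denote partial derivatives.

**Lemma 5.7** *The function $f$ is convex and $C^2$, and*

$$|f_x|\le2f_s,\qquad f_{xx}=2h,\qquad |f_{xs}|\le3h,\qquad f_{ss}\ge h/2, \tag{12}$$

$$h\le\min\{2,\ 4\ell f_s/\rho+9/N\}. \tag{13}$$

*If $|s-x|\ge\rho(s)/2$, then*

$$f_s=-f_x=2(s-x)^+. \tag{14}$$

*Proof.* Let $\lambda=1-rT'$. Differentiation gives

$$\phi_x=-\psi',\qquad \phi_s=\psi'+T'(\psi-r\psi'),$$

$$\phi_{xx}=\frac{\psi''}T,\qquad \phi_{xs}=-\frac{\lambda\psi''}T,\qquad \phi_{ss}=\frac{\lambda^2\psi''}T+T''(\psi-r\psi').$$

Since $T''\ge0$, the nonnegative function $\phi$ is convex, and so is $f$.

We have $|T'|\le1/(2\ell)$. Hence $\psi'/2\le\phi_s\le3\psi'/2$ by (11), and $1/2\le\lambda\le3/2$ wherever $\psi''\ne0$. These facts give (12) and $f_s\ge T\psi\psi'$. Formula (14) is the case $|r|\ge\ell$.

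From $\psi'\le1$, $\psi\le1+|r|$ and $\psi''\le e^{-|r|}$ we get $h\le2$. On $[-\ell,\ell]$ we have $\psi\le\ell$, and $\psi'''\le\psi''+e^{-\ell}$ almost everywhere. Integrating twice from $-\ell$ gives

$$\psi''\le\psi'+2\ell e^{-\ell},\qquad \psi'\le\psi+2\ell^2e^{-\ell}.$$

Thus $h\le2\psi\psi'+4\ell^2e^{-\ell}$, which also holds for $|r|>\ell$. Since $4\ell^2e^{-\ell}\le9/N$, (13) follows. $\square$

For $x\in\mathbb R^N$, set $s_0=1$ and define successively

$$\bar s_j=\frac{s_{j-1}+s_j}2,\qquad s_{j-1}-s_j=f_s(x_j,\bar s_j)+6\delta,\qquad G_j(x)=f_x(x_j,\bar s_j). \tag{15}$$

The equation for $\bar s_j$ is $2\bar s_j+f_s(x_j,\bar s_j)=2s_{j-1}-6\delta$. Its left side has derivative at least $2$ in $\bar s_j$. So the solution is unique, and $G_j$ is a $C^1$ function of $x_1,\dots,x_j$. One may think of $s_j$ as a smoothed running minimum of the coordinates.

**Lemma 5.8** *The function $G$ has the following properties.*

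*(a) It is monotone on $\mathbb R^N$.*

*(b) If $|x_j|\le\delta$ for all $j\ge i$, then $G_j(x)=0$ for all $j>i$.*

*(c) $G(2\cdot\mathbf 1)=0$. If $y=(2,\dots,2,\frac18)$ and $x_N\le\delta$, then $G(y)^T(x-y)\ge\frac1{16}$.*

*(d) For $x,y\in[-24,24]^N$ and $0<\alpha<1$,*

$$\|G(x)-G(y)\|_1\le C\min\Big\{\ell^2\|x-y\|_\infty,\ \frac{(\ell\|x-y\|_\infty)^\alpha}{1-\alpha}\Big\}.$$

*Proof.* (a) Let $\Delta$ denote differences between two inputs. Convexity of $f$ and (15) give

$$\Delta G_j\,\Delta x_j+\tfrac12\big((\Delta s_{j-1})^2-(\Delta s_j)^2\big)\ge0.$$

Sum over $j$ and use $\Delta s_0=0$.

(b) If $\bar s_i\ge3\delta$, then (14) applies and gives $s_i=x_i-3\delta<0$. Otherwise $s_i\le\bar s_i-3\delta<0$. So $\bar s_j\le-3\delta$ for all $j>i$. Then $x_j-\bar s_j\ge|\bar s_j|-\delta\ge\rho(\bar s_j)/2$, and $G_j=0$ by (14).

(c) As long as the coordinates equal $2$, the values $s_j=1-6j\delta$ solve (15) with $G_j=0$, by (14). At the last coordinate of $y$, the solution is $\bar s_N=\frac7{16}+\frac32\delta$, again by (14). Hence $G_N(y)\le-\frac58$. Since $\frac18-\delta\ge\frac19$, the claim follows.

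(d) Consider inputs in $[-24,24]^N$. If $f_s(x_j,\bar s_j)>0$, then $\bar s_j>x_j-\rho(\bar s_j)/2$. This implies $\bar s_j>-49$ and $s_j>-99$. The other steps lower $s$ by at most $\frac14$ in total. So all $s_j$ lie in $[-100,1]$. With $d_j=s_{j-1}-s_j$, (12) gives

$$|G_j|\le2d_j,\qquad \|G\|_1\le202. \tag{16}$$

Differentiate (15) in a direction $u$ with $\|u\|_\infty\le1$:

$$(2+f_{ss})\dot s_j=(2-f_{ss})\dot s_{j-1}-2f_{xs}u_j.$$

By (12) and (13), $|f_{xs}|\le6\min(f_{ss},2)$. Also $|2-f_{ss}|+2\min(f_{ss},2)=2+f_{ss}$. Writing $h_j=h(x_j,\bar s_j)$, we obtain by induction

$$|\dot s_j|\le6,\qquad |\dot G_j|\le20h_j\le40. \tag{17}$$

Let $\delta\le t\le1$, and suppose $\rho_j:=\rho(\bar s_j)\ge t$. The interval of length $\min(d_j,\rho_j)$ centered at $\bar s_j$ lies in $[s_j,s_{j-1}]$, and $|s|+t\le\frac52\rho_j$ on it. By (13),

$$h_j\le4\ell\min\Big(1,\frac{d_j}{\rho_j}\Big)+\frac9N\le10\ell\int_{s_j}^{s_{j-1}}\frac{ds}{|s|+t}+\frac9N.$$

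Consequently

$$\sum_{j:\,\rho_j\ge t}|\dot G_j|\le C\ell\ln(e/t). \tag{18}$$

For $t=\delta$ this sum includes every index, which proves the Lipschitz bound.

Now let $t=\ell\|x-y\|_\infty$ with $0<t\le1$. We claim that

$$\|G(x)-G(y)\|_1\le Ct\ln(e/t). \tag{19}$$

For $t<\delta$ this follows from (18) at $\delta$. For $t\ge\delta$, let $J$ be the set of indices for which $\rho_j<t$ somewhere on the segment $[x,y]$. By (18), the indices outside $J$ contribute at most $Ct\ln(e/t)$.

For $j\in J$, (17) gives $|\bar s_j|\le4t$ on the whole segment. The smallest and largest indices of $J$ contribute at most $80\|x-y\|_\infty$, by (17). The indices strictly between them satisfy $\sum d_j\le8t$ at both $x$ and $y$, so they contribute at most $32t$ by (16). This proves (19).

For $t\le1$ we have $t\ln(e/t)\le t^\alpha/(1-\alpha)$. For $t>1$ use (16). $\square$

**Theorem 5.9** *Let $k\ge2$, $H>0$, $0<\alpha\le1$ and $n\ge Ck^3\ln k$. For every local method with $k$ queries, there is a monotone $C^1$ function $F:\mathbb R^n\to\mathbb R^n$, with a zero in $\frac12X$ and with $\omega_{6X}(t)\le Ht^\alpha$, such that with probability at least $\frac12$,*

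$$\Psi(x^{k+1})\ge\Theta(x^{k+1})\ge\begin{cases}c(1-\alpha)H(\ln k)^{-\alpha},&\alpha<1,\\ cH(\ln k)^{-2},&\alpha=1.\end{cases}$$

*For deterministic methods, $n\ge(k+2)^2$ suffices.*

*Proof.* Put $N=k+1$. Let $V$ be a matrix whose rows $v^1,\dots,v^N$ have disjoint supports and $\|v^j\|_1=1$. Define

$$F(x)=\gamma V^TG(4Vx).$$

This function is monotone and vanishes at $\frac12\sum_j\operatorname{sign}v^j$. By Lemma 5.8(d), it has the required modulus with $\gamma=c(1-\alpha)H\ell^{-\alpha}$ if $\alpha<1$, and with $\gamma=cH\ell^{-2}$ if $\alpha=1$.

The point $y$ of Lemma 5.8(c) equals $4V\bar y$ for some $\bar y\in X$. Hence

$$|4(v^N)^Tx|\le\delta\quad\Longrightarrow\quad\Theta(x)\ge F(\bar y)^T(x-\bar y)\ge\gamma/64. \tag{20}$$

Choose $N$ disjoint blocks of $b=\lfloor n/N\rfloor$ coordinates. Let $v^j$ have independent uniform entries $\pm1/b$ on block $j$. Consider a modified run in which query $i$ is answered with the germ of

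$$F^{[i]}(x)=\gamma\sum_{j\le i}G_j(4Vx)\,v^j.$$

If the method is undefined on these answers, let it continue with the point $0$.

The function $F^{[i]}$ depends only on $v^1,\dots,v^i$. So in this run $x^i$ is independent of $v^i,\dots,v^N$. By Hoeffding's inequality, for $j\ge i$,

$$\mathbb P\big(|4(v^j)^Tx^i|\ge\delta\big)\le2\exp(-b\delta^2/1152).$$

The assumption on $n$ and a union bound show that, with probability at least $\frac12$,

$$|4(v^j)^Tx^i|<\delta\qquad(1\le i\le j\le N). \tag{21}$$

When (21) holds, Lemma 5.8(b) gives $F=F^{[i]}$ near $x^i$. The modified run is then the true run, and (20) applies to its output. Averaging over $V$, we find one $V$ for which this happens with probability at least $\frac12$ over the method's own randomness.

For a deterministic method, take blocks of size $N+1$. Once $x^i$ is known, choose $v^i$ on block $i$ orthogonal to $x^1,\dots,x^i$. Then (21) holds with certainty. $\square$

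The zero of $F$ in $\frac12X$ corresponds to a solution of (1) with $x^*\le\frac34u$. So the hard instances are NCPs of the kind covered by Proposition 2.1.

**Corollary 5.10** *Let $K(\epsilon)$ be the least number of queries with which, in every dimension, a local method attains $\Theta\le\epsilon$ with probability at least $\frac23$ for every $F$ that is monotone on $6X$ with $\omega_{6X}(t)\le Ht^\alpha$. For sufficiently small $\epsilon/H$,*

$$c_\alpha(H/\epsilon)^{1/\alpha}\le\ln K(\epsilon)\le C_\alpha(H/\epsilon)^{1/\alpha}\qquad(0<\alpha<1),$$

$$c\,(H/\epsilon)^{1/2}\le\ln K(\epsilon)\le C\,H/\epsilon\qquad(\alpha=1),$$

*where $c_\alpha,C_\alpha>0$ depend only on $\alpha$. The bounds for $\alpha=1$ also hold with $\Psi$ in place of $\Theta$. All the upper bounds are attained by deterministic derivative-free methods with $O(n)$ storage.*

*Proof.* Combine Theorem 4.4, Corollary 4.6(b) and Theorem 5.9. $\square$

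**Remarks.** Two gaps remain. For Lipschitz functions, we have not determined the exponent of $H/\epsilon$ in $\ln K$, which lies between $\frac12$ and $1$. For $\alpha<1$ the result is sharp for $\Theta$, while for $\Psi$ our bounds on the exponent are $1/\alpha$ and $1/\alpha^2$. The estimates concern the worst case in very high dimension. Their constants are large, and we make no claim about numerical performance.

### References

[1] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Prog.*, 184 (2020), 71–120.

[2] N. Doikov and Yu. Nesterov, Affine-invariant contracting-point methods for convex optimization, *Math. Prog.*, 198 (2023), 115–137.

[3] J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, *J. Mach. Learn. Res.*, 12 (2011), 2121–2159.

[4] A. Ene, H.L. Nguyen and A. Vladu, Adaptive gradient methods for constrained convex optimization and variational inequalities, arXiv:2007.08840.

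[5] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Prog.*, 53 (1992), 99–110.

[6] C. Geiger and C. Kanzow, On the resolution of monotone complementarity problems, *Comput. Optim. Appl.*, 5 (1996), 155–173.

[7] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, 31 (2015), 1–14.

[8] P. Hájek, Smooth functions on $c_0$, *Israel J. Math.*, 104 (1998), 17–27.

[9] T. Harks, Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes, arXiv:2610.17127.

[10] J. Hofbauer and W.H. Sandholm, Stable games and their dynamics, *J. Econom. Theory*, 144 (2009), 1665–1693.

[11] M. Hough, Convergence of the Frank–Wolfe algorithm for monotone variational inequalities, arXiv:2603.12104.

[12] N.J. Kalton, Coarse and uniform embeddings into reflexive spaces, *Quart. J. Math.*, 58 (2007), 393–414.

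[13] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, 15 (2004), 229–251.

[14] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] F. Orabona and D. Pál, Scale-free online learning, *Theoret. Comput. Sci.*, 716 (2018), 50–69.

[16] H.D. Qi and Y.Z. Zhang, A globally derivative-free descent method for nonlinear complementarity problems, *J. Comput. Math.*, 18 (2000), 251–264.

[17] K. Yamada, N. Yamashita and M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, Technical Report 98013, Kyoto University, 1998.

[18] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462.
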